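Claude

*Autonomous unpublished manuscript*

*Probability theory/Statistics*

# From metric entropy to brackets: suprema of empirical processes over classes closed under maximum

*De l'entropie métrique aux crochets : suprema de processus empiriques indexés par des classes stables par maximum*

**Abstract.** We prove that, for a countable class of functions closed under pointwise maximum, the entropy numbers with upper brackets are bounded by tail sums of the ordinary entropy numbers. This holds in every Orlicz norm, with explicit universal constants, and with two-sided brackets if the class is also closed under minimum. The empirical process can then be chained through links whose heavy tails all lie on the left. Under a Dudley-type condition in $L^2$ or in weak $L^p$, $1<p<2$, we obtain a bound on the expected supremum with no assumption on the envelope. For a countable class of sets closed under union, the expected supremum is at most $C\sqrt n$ times that of Gaussian white noise. If this class is also closed under intersection, it is Donsker if and only if it is pregaussian. The Gaussian bound fails for general lattices of functions.

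**Résumé.** Pour une classe dénombrable de fonctions stable par maximum, nous majorons les nombres d'entropie avec crochets supérieurs par les restes de la série des nombres d'entropie usuels, dans toute norme d'Orlicz. Sous une condition de type Dudley, nous en déduisons des inégalités maximales pour des processus empiriques à queues lourdes. Nous montrons aussi qu'un treillis dénombrable d'ensembles est de Donsker si et seulement s'il est prégaussien.

## 1. Introduction

Consider independent random variables $X_1,\dots,X_n$ with common law $P$ on a measurable space $\mathcal X$, and a countable class $\mathcal F$ of real integrable functions. Put

$$S_n(f):=\sum_{i=1}^n\big(f(X_i)-Pf\big),\qquad Z_n:=\sup_{f\in\mathcal F}S_n(f).\tag{1.1}$$

This Note shows that, when $\mathcal F$ is closed under pointwise maximum, $\mathbb E[Z_n]$ can be bounded using only the distances between elements of $\mathcal F$, as for a Gaussian process.

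Our starting point is a result of Marchina [13]. For centered functions bounded above, with left tails dominated by a Pareto tail of index $p\in\,]1,2[$, he obtains an exponential inequality for $Z_n-\mathbb E[Z_n]$ at the scale $n^{1/p}$. His hypotheses concern each function separately, and the size of $\mathbb E[Z_n]$ is left open. Symmetrization is poorly suited to this question, since random signs move the heavy tails to the right.

For a general class, distances do not suffice. Split $[0,1]$ into $m$ equal intervals and consider the unions of $n$ of them. As $m\to\infty$, Dudley's entropy integral of this class tends to $0$, while $Z_n\ge n(1-n/m)$. The classical theory therefore requires more. One may use entropy with bracketing, following Dudley [4], Ossiander [14], and Andersen, Giné, Ossiander and Zinn [2]. One may also use the random geometry of the sample, following Giné and Zinn [7] and Talagrand [16]. The decomposition theorem of Bednorz and Martynek (see [3,17]) is sharp up to constants, but it contains the supremum of a positive process, which distances do not control.

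Bracketing entropies have mostly been computed one class at a time, as by Gao and Wellner [5] for monotone functions. General results, such as those of Han [9] on classes of sets, take a bracketing bound as a hypothesis. Adams and Nobel [1] and van Handel [19] derive the finiteness of bracketing numbers from combinatorial assumptions, without rates. Giné and Zinn [8] proved that the Donsker and pregaussian properties coincide for one particular lattice, the bounded Lipschitz ball on the line.

We prove that closure under maximum is enough to turn a summable sequence of entropy numbers into a bound on upper brackets, on any space and for any $P$. We know of no earlier result of this kind. Upper brackets give a decreasing chain. Its links are nonpositive, so they satisfy exponential bounds of the type considered in [13], even when their variances are infinite.

The proof draws $L$ independent functions from the class and approximates their maximum by a point of a net. This point carries little information about each of the $L$ functions, yet it nearly dominates all of them. A convex comparison inequality lets us condition on it, double $L$, and repeat. Two earlier ideas are related. Gilmer [6] studied union-closed families through the entropy of a union of independent samples. Repeated conditioning under an information budget is familiar from correlation rounding [15]. Posterior distributions also appear, in a different way, in the recent proof of the Bernoulli theorem by Liu and Zadik [12].

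## 2. Results

We write $x_+=\max(x,0)$, $f\vee g=\max(f,g)$, $N_0=1$ and $N_k=2^{2^k}$ for $k\ge1$. The letter $C$ denotes universal constants. A Young function is a convex function $\Psi:[0,\infty[\,\to[0,\infty[$, not identically zero, with $\Psi(0)=0$. Its Orlicz norm is

$$\|h\|_\Psi:=\inf\{s>0:P\Psi(|h|/s)\le1\}.$$

Given a norm or quasi-norm, we define three sequences.

- $e_k$ is the infimum of the $\varepsilon$ such that $\mathcal F$ is covered by $N_k$ balls of radius $\varepsilon$, with arbitrary measurable centers.
- $b_k^+$ is the infimum of the $\varepsilon$ such that $\mathcal F$ has a partition into at most $N_k$ cells $A$, each satisfying $\|\sup A-f\|\le\varepsilon$ for all $f\in A$.
- $b_k$ is defined like $b_k^+$, with the condition $\|\sup A-\inf A\|\le\varepsilon$.

Suprema and infima are pointwise, and $e_k\le b_k^+\le b_k$. The sequences $e_k$ and $b_k$ invert the usual covering numbers $N(\varepsilon)$ and bracketing numbers $N_{[\,]}(\varepsilon)$. Set

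$$R_k:=\sum_{l\ge k_+}e_l\qquad(k\in\mathbb Z).$$

**Assumption 2.1.** $\mathcal F$ is a nonempty countable class of real measurable functions, and $f\vee g\in\mathcal F$ for all $f,g\in\mathcal F$.

We call $\mathcal F$ a *lattice* if it is also closed under minimum. The assumption concerns the functions before centering. Convex functions and indicators of complements of convex sets are closed under maximum. Nondecreasing functions on an ordered set and 1-Lipschitz functions on a metric space form lattices. In each case, any countable subclass generates a countable class with the same closure property.

Our main result is the following.

**Theorem 2.1.** *Under Assumption 2.1, for every Orlicz norm and every $k\ge0$,*

$$b_k^+\le340\,R_{k-4}.\tag{a}$$

*If moreover $\mathcal F$ is a lattice, then*

$$b_k\le680\,R_{k-5}.\tag{b}$$

**Remark 2.2.** The series $R_0$ converges exactly when $\int_0^\infty\log(1+\log N(\varepsilon))\,d\varepsilon<\infty$. Summing geometric series in (b) gives two consequences for countable lattices.

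- If $\log N(\varepsilon)\le K\varepsilon^{-\beta}$ for all $\varepsilon>0$, with $\beta>0$, then $\log N_{[\,]}(\varepsilon)\le C_\beta K\varepsilon^{-\beta}$ for all $\varepsilon>0$.
- One has $\sum_k2^{k/2}b_k\le C\sum_k2^{k/2}e_k$. By Ossiander's theorem [14], a class in $L^2(P)$ with $\int_0^\infty\sqrt{\log N_{[\,]}(\varepsilon)}\,d\varepsilon<\infty$ is Donsker. Hence *a countable lattice in $L^2(P)$ is Donsker as soon as $\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon<\infty$.*

We turn to heavy tails. For $1<p<2$, put

$$\|h\|_{(p)}:=\sup_{t>0}t\,P(|h|>t)^{1/p},\qquad\alpha_p:=\frac{\Gamma(2-p)}{p-1}.$$

For $p=2$, let $\|\cdot\|_{(2)}$ be the $L^2(P)$ norm and $\alpha_2:=1/2$.

**Theorem 2.3.** *Let $\mathcal F\subset L^1(P)$ satisfy Assumption 2.1. Let $1<p\le2$ and $q=p/(p-1)$. Compute $e_k$ and $R_k$ for $\|\cdot\|_{(p)}$, and suppose that $J:=\sum_{k\ge0}2^{k/q}e_k<\infty$. Then $F:=\sup\mathcal F$ is integrable and, for all $n\ge1$ and $x\ge0$,*

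$$\mathbb P\Big(Z_n>S_n(F)+C(n\alpha_p)^{1/p}\big(qJ+R_0\,x^{1/q}\big)\Big)\le e^{-x}.\tag{a}$$

*Consequently,*

$$\mathbb E[Z_n]\le Cq\,(n\alpha_p)^{1/p}J.\tag{b}$$

No condition is placed on $\sup_f|f|$. If the functions are bounded above by $1$, then $S_n(F)$ is a single i.i.d. sum with summands bounded above. If the centered class also satisfies the hypotheses of [13], then (b) bounds the centering term of that inequality at the scale $n^{1/p}$ of its deviations.

For sets, the entropy condition can be replaced by a Gaussian one. Let $W$ be the white noise, that is, the centered Gaussian process with $\mathbb E[W(f)W(g)]=P(fg)$. Put $G:=\mathbb E\sup_{f\in\mathcal F}W(f)$.

**Theorem 2.4.** *Let $\mathcal F$ consist of the indicators of a nonempty countable class of measurable sets closed under union.*

*(a) For every $n\ge1$, $\mathbb E[Z_n]\le C\sqrt n\,G$.*

*(b) If the class is also closed under intersection, it is $P$-Donsker if and only if it is $P$-pregaussian.*

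*(c) If the $L^1(P)$ covering numbers satisfy $\log N(\varepsilon)\asymp\varepsilon^{-\beta}$ as $\varepsilon\to0$, with $\beta>1$, then $\mathbb E[Z_n]\asymp n^{\beta/(\beta+1)}$ as $n\to\infty$.*

Our last statement marks two limits of these results. The series in Theorem 2.1 cannot be replaced by its first term, and Theorem 2.4(a) does not extend to all lattices of functions.

**Proposition 2.5.** *Let $T\ge10$ be an integer.*

*(a) There are a law $P$ and a finite lattice of indicators such that, in $L^1(P)$ and for $k=\lfloor T/2\rfloor$,*

$$e_k\le4/T,\qquad R_k\le C,\qquad b^+_{k+4}\ge1/4.$$

*(b) There are a law $P$, a finite lattice of functions and an integer $n$ such that*

$$\mathbb E[Z_n]\ge1/4,\qquad\sqrt n\,G\le2\sqrt{\log(T+1)/T}.$$

## 3. Proofs

We may replace $e_l$ by $e_l+\eta2^{-l}$ and let $\eta\downarrow0$ at the end. So we assume that $(e_l)$ is positive and nonincreasing, and that $N_l$ balls of radius $e_l$ do cover $\mathcal F$. The relative entropy is denoted by $H(\cdot|\cdot)$.

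Theorem 2.1 is proved in three steps, in which $\|\cdot\|=\|\cdot\|_\Psi$.

1. We compare maxima of independent functions before and after conditioning on a point of a net.
2. We iterate this comparison to construct a random upper bracket.
3. We pass from random brackets to a partition.

The other results are proved afterwards.

### Step 1: A comparison inequality for maxima

**Lemma 3.1.** *Let $B$ be a binomial variable and $E$ any event on the same probability space. Put $z=\mathbb P(B=0)$ and $\delta=\mathbb P(E\cap\{B\ge1\})$. Then*

$$\min\big(\mathbb P(E),\,4\,\mathbb E[B\mathbf 1_E]\big)\le z(1-z)+41\delta.$$

**Proof.** We have $\mathbb P(E)\le z+\delta$, which settles the case $z=0$. Let $z>0$ and $\lambda=\mathbb E[B]$. Since $z\le e^{-\lambda}$,

$$\mathbb E[B^3]\le\lambda+3\lambda^2+\lambda^3\le6(e^\lambda-1)\le6(1-z)/z.$$

Hölder's inequality then gives

$$4\,\mathbb E[B\mathbf 1_E]\le\big(384\,\delta^2(1-z)/z\big)^{1/3}.\tag{3.1}$$

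If $20\delta\le z^2(1-z)$, this is at most $z(1-z)$. Suppose now that $20\delta>z^2(1-z)$. If $z\ge1/2$, then $(1-z)/z\le160\delta$, and the right-hand side of (3.1) is at most $40\delta$. If $z<1/2$, then $z^2\le40\delta$, and $\mathbb P(E)\le z(1-z)+z^2+\delta$ gives the claim. $\square$

Let $\rho$ be a probability on a finite set of functions, and let $L\ge1$ be an integer. Draw $f_1,\dots,f_{2L}$ independently from $\rho$ and put $M_l=f_1\vee\dots\vee f_l$. Let $Y$ be a random function determined by $M_L$, with at most $N$ possible values. Let $\rho'$ be the conditional law of $f_1$ given $Y$. Finally, let $M'$ be the maximum of $4L$ functions which, given $Y$, are independent with law $\rho'$.

**Lemma 3.2.** *One has $\mathbb E[\rho']=\rho$ and*

$$\mathbb E[H(\rho'|\rho)]\le L^{-1}\log N.\tag{a}$$

*Moreover, for every $x\in\mathcal X$ and every nondecreasing convex $\varphi:\mathbb R\to\mathbb R$,*

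$$\mathbb E[\varphi(M'(x))]\le\mathbb E\big[\varphi\big(M_{2L}(x)+40\,|M_L(x)-Y(x)|\big)\big].\tag{b}$$

**Proof.** The identity is immediate. By symmetry, each of $f_1,\dots,f_L$ has conditional law $\rho'$ given $Y$. Mutual information $I$ is superadditive over independent variables, so

$$L\,\mathbb E[H(\rho'|\rho)]=\sum_{i\le L}I(f_i;Y)\le I(f_1,\dots,f_L;Y)\le\log N.$$

To prove (b), fix $x$ and a real $y$. Put $B=\#\{i\le L:f_i(x)>y\}$ and $E=\{Y(x)\le y\}$. Let $z$ and $\delta$ be as in Lemma 3.1, and set $\delta'=\mathbb P(E^c\cap\{B=0\})$. The union bound gives

$$\mathbb P(M'(x)>y\mid Y)\le\min\big(1,\,4\,\mathbb E[B\mid Y]\big).$$

The event $E$ is determined by $Y$, and $\mathbb P(E^c)=1-z-\delta+\delta'$. By Lemma 3.1,

$$\mathbb P(M'(x)>y)\le\mathbb P(E^c)+z(1-z)+41\delta\le1-z^2+40(\delta+\delta').$$

Here $1-z^2=\mathbb P(M_{2L}(x)>y)$, and $\delta+\delta'$ is the probability that exactly one of $M_L(x)$ and $Y(x)$ exceeds $y$. All these variables take finitely many values. Integrating against $\varphi'(y)\,dy$ and omitting $x$, we get

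$$\mathbb E[\varphi(M')]\le\mathbb E[\varphi(M_{2L})]+40\,\mathbb E|\varphi(M_L)-\varphi(Y)|.$$

Put $d=|M_L-Y|$. Since $\varphi$ is nondecreasing and convex, and $M_L\le M_{2L}$,

$$|\varphi(M_L)-\varphi(Y)|\le\varphi(M_{2L}+d)-\varphi(M_{2L})\le\tfrac1{40}\big(\varphi(M_{2L}+40d)-\varphi(M_{2L})\big).$$

This proves (b). $\square$

### Step 2: A random upper bracket

Until further notice, $\mathcal F$ is finite and closed under maximum, and $k\ge0$ is such that $R_k<\infty$.

**Lemma 3.3.** *Let $g$ be a measurable function, and let $\rho$ be a probability on $\{f\in\mathcal F:\|f-g\|\le a\}$. Let $L\ge1$ be an integer and $s=2La+80R_k$. There is a random element $U$ of $\mathcal F$ such that*

$$\mathbb E\big[P\Psi\big((U-g)_+/s\big)\big]\le1,\qquad\mathbb E\big[-\log_2\rho\{f:f\le U\}\big]\le3\cdot2^k/L.\tag{3.2}$$

**Proof.** For $j\ge0$, put $L_j=2^jL$ and $k_j=k+\lfloor j/2\rfloor$. We construct random probabilities $\rho_j$, starting from $\rho_0=\rho$.

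Given the past, perform the construction of Step 1 with $\rho_j$ and $L_j$. The maximum $M_{L_j}$ belongs to $\mathcal F$. We may therefore take $Y$ to be a function of $M_{L_j}$, with at most $N_{k_j}$ values, such that $\|M_{L_j}-Y\|\le e_{k_j}$. Let $\rho_{j+1}$ be the resulting conditional law.

The sequence $(\rho_j)$ is a martingale in the simplex of probabilities on the support of $\rho$. It converges almost surely to some $\rho_\infty$. The martingale property gives

$$\mathbb E[H(\rho_{j+1}|\rho)]=\mathbb E[H(\rho_j|\rho)]+\mathbb E[H(\rho_{j+1}|\rho_j)].$$

The function $H(\cdot|\rho)$ is continuous on this simplex, so Lemma 3.2(a) yields

$$\mathbb E[H(\rho_\infty|\rho)]\le\frac{2^k\log2}{L}\sum_{j\ge0}2^{\lfloor j/2\rfloor-j}=\frac{3\cdot2^k\log2}{L}.$$

Let $U$ be the maximum of the functions in the support of $\rho_\infty$. Then

$$H(\rho_\infty|\rho)\ge-\log\rho(\operatorname{supp}\rho_\infty)\ge-\log\rho\{f:f\le U\},$$

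which proves the second inequality in (3.2).

For a random function, let $\|\cdot\|_*$ be the Orlicz norm under $\mathbb P\otimes P$. Let $V_j$ be the maximum of $2L_j$ functions drawn independently from $\rho_j$, given $\rho_j$. Bounding a maximum by a sum gives $\|(V_0-g)_+\|_*\le2La$. Now apply Lemma 3.2(b) conditionally, with $\varphi(u)=\Psi((u-g(x))_+/t)$ and $t>0$ arbitrary, and integrate in $x$. Together with the triangle inequality, this gives

$$\|(V_{j+1}-g)_+\|_*\le\|(V_j-g)_+\|_*+40\,e_{k_j}.$$

Since $\sum_je_{k_j}=2R_k$, we have $\|(V_j-g)_+\|_*\le s$ for all $j$. Equivalently, $\mathbb E[\Phi_j(\rho_j)]\le1$, where

$$\Phi_j(\sigma):=\int P\Psi\big((f_1\vee\dots\vee f_{2L_j}-g)_+/s\big)\,d\sigma^{\otimes2L_j}.$$

Fix a trajectory along which $\rho_j\to\rho_\infty$. As $L_j\to\infty$, a sample of size $2L_j$ from $\rho_j$ contains the whole support of $\rho_\infty$ with probability tending to $1$. Hence $\liminf_j\Phi_j(\rho_j)\ge P\Psi((U-g)_+/s)$. Fatou's lemma completes the proof. $\square$

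### Step 3: From random brackets to a partition

We use Lemma 3.3 twice. A large value of $L$ controls the envelope of a small ball.

**Lemma 3.4.** *If $A\subset\mathcal F$ lies in a ball of radius $a$, then for all $f\in A$,*

$$\|\sup A-f\|\le13\cdot2^ka+160R_k.$$

**Proof.** Let $g$ be the center of the ball, $L=3\cdot2^k$ and $s=6\cdot2^ka+80R_k$. The laws on $\mathcal F$ that satisfy the first inequality in (3.2) form a compact convex set $\Lambda$. By Lemma 3.3 and Jensen's inequality, for each probability $\rho$ on $A$, some law in $\Lambda$ gives $\mathbb E[\rho\{f:f\le U\}]\ge1/2$. This expression is bilinear in the two laws. By the minimax theorem, a single law in $\Lambda$ satisfies $\mathbb P(f\le U)\ge1/2$ for all $f\in A$.

For this law, $(\sup A-g)_+\le2\,\mathbb E[(U-g)_+]$ pointwise. By Jensen's inequality, the right-hand side has norm at most $2s$. We conclude with $0\le\sup A-f\le(\sup A-g)_++|g-f|$. $\square$

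**Proof of Theorem 2.1.** When $R_0<\infty$, Lemma 3.4 with $k=0$ and $A=\mathcal F$ gives $b_0^+\le173R_0$. It remains to show that $b_{k+4}^+\le338R_k$.

Put $l=k+2^k$. By monotonicity, $2^ke_l\le R_k$. Split $\mathcal F$ into at most $N_l$ cells, each contained in a ball of radius $e_l$. The maxima of these cells form a set $\mathcal H\subset\mathcal F$ with at most $N_l$ elements. By Lemma 3.4, each $f\in\mathcal F$ lies below some $h\in\mathcal H$ with

$$\|h-f\|\le173R_k.\tag{3.3}$$

Next, split $\mathcal H$ into at most $N_k$ groups, each contained in a ball of radius $e_k$. Consider one group, with center $g$. Let $\rho$ be uniform on a nonempty subset of it, and apply Lemma 3.3 with $L=1$, so that $s\le82R_k$. The variable

$$P\Psi\big((U-g)_+/s\big)-\frac{\log_2\rho\{h:h\le U\}}{3\cdot2^k}$$

is a sum of two nonnegative terms and has mean at most $2$. Hence some $U\in\mathcal F$ satisfies

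$$\|(U-g)_+\|\le2s\le164R_k,\qquad\rho\{h:h\le U\}\ge\theta:=2^{-6\cdot2^k}.$$

Every $h\le U$ in the group then satisfies $\|U-h\|\le165R_k$.

Start from the whole group, remove the functions below $U$, and repeat with those that remain. Since $e^{-2^l}N_l<1$, the group is exhausted after at most $2^l/\theta$ rounds. The total number of functions $U$ used is at most

$$N_k\,2^l/\theta\le2^{8\cdot2^k+k}\le N_{k+4}.$$

By (3.3), each $f\in\mathcal F$ lies below one of them, at distance at most $338R_k$. Assigning $f$ to such a function gives the required partition.

Now let $\mathcal F$ be countable. It is an increasing union of finite subclasses closed under maximum, all covered by the same balls as $\mathcal F$. Partition each subclass as above, and label the cells by a fixed finite set. By diagonal extraction, we may assume that the label of each $f$ is eventually constant. The limit labels define a partition of $\mathcal F$. Any finite subset of one of its cells lies in a single cell of one of the finite subclasses. Monotone convergence therefore preserves the bounds, which proves (a).

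For a lattice, apply (a) to $\mathcal F$ and to $-\mathcal F$, and intersect the two partitions. Since $N_0^2=N_0$ and $N_{k+4}^2=N_{k+5}$, this gives (b). $\square$

### Chaining with heavy tails on the left

**Proof of Theorem 2.3.** The function $\psi(u)=e^{-u}-1+u$ is a Young function. For an integrable $\Delta\ge0$ and $r>0$, the inequality $\log v\le v-1$ gives

$$\log\mathbb E\exp\big(S_n(-\Delta)/r\big)\le nP\psi(\Delta/r).\tag{3.4}$$

Moreover,

$$P\psi(|h|/r)\le\alpha_p\big(\|h\|_{(p)}/r\big)^p.\tag{3.5}$$

For $p=2$, this follows from $\psi(u)\le u^2/2$. For $p<2$, it follows by integrating the tail of $h$, since $\int_0^\infty(1-e^{-u})u^{-p}\,du=\alpha_p$. The same constant appears in [13, Lemma 3.6].

Let $k_0\ge0$ be the least integer with $2^{k_0}\ge x$. Put $\Psi_k=n2^{-k}\psi$ and

$$r_{k_0}=341\,(n\alpha_p2^{-k_0})^{1/p}R_0,\qquad r_k=341\,(n\alpha_p2^{-k})^{1/p}R_{k-4}\quad(k>k_0).$$

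Exchanging the order of summation gives

$$\sum_{k\ge k_0}2^kr_k\le C(n\alpha_p)^{1/p}\big(qJ+R_0x^{1/q}\big).\tag{3.6}$$

By (3.5), $\|h\|_{\Psi_k}\le(n\alpha_p2^{-k})^{1/p}\|h\|_{(p)}$. So for each $k\ge k_0$, Theorem 2.1(a) provides a partition into at most $N_k$ cells $A$ with $\|\sup A-f\|_{\Psi_k}\le r_k$ for $f\in A$. At level $k_0$ we take the trivial partition, using the bound on $b_0^+$. The common refinement of the partitions up to level $k$ has at most $N_{k+1}$ cells. Let $U_k(f)$ be the supremum of its cell containing $f$.

Then $U_{k_0}(f)=F$, $U_k(f)\ge U_{k+1}(f)\ge f$, and $nP\psi((U_k(f)-f)/r_k)\le2^k$. Since $u\le1+\psi(u)$,

$$nP(U_k(f)-f)\le(n+2^k)r_k.$$

Thus $F$ is integrable, and by (3.6) the left-hand side tends to $0$ as $k\to\infty$. With $\Delta_k(f)=U_k(f)-U_{k+1}(f)$, we have for every $K>k_0$

$$S_n(f)\le S_n(F)+\sum_{k=k_0}^{K-1}S_n(-\Delta_k(f))+nP(U_K(f)-f).\tag{3.7}$$

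There are at most $N_{k+2}\le e^{3\cdot2^k}$ links $\Delta_k(f)$, and $0\le\Delta_k(f)\le U_k(f)-f$. By (3.4) and the union bound,

$$\mathbb P\Big(\max_fS_n(-\Delta_k(f))>6\cdot2^kr_k\Big)\le e^{-2\cdot2^k}.$$

These probabilities sum over $k\ge k_0$ to at most $e^{-2^{k_0}}\le e^{-x}$. Letting $K\to\infty$ in (3.7) and using (3.6) proves (a). Part (b) follows by integration, since $\mathbb E[S_n(F)]=0$ and $R_0\le J$. $\square$

### Classes of sets

We use two classical facts. First, let $\mathcal H$ consist of at most $N_k$ functions with values in $[-1,1]$. Generic chaining with Bernstein's inequality and the majorizing measure theorem [17, Chapters 2 and 4] give

$$\mathbb E\max_{h\in\mathcal H}S_n(h)\le C\Big(\sqrt n\;\mathbb E\max_{h\in\mathcal H}W(h)+2^k\Big).\tag{3.8}$$

Second, the $L^1$ distance between indicators is the square of their $L^2$ distance. Sudakov's minoration [11, Section 3.3] therefore gives $e_k\le CG^22^{-k}$ in $L^1(P)$. It also gives $2^ke_k\to0$ when $W$ has bounded and uniformly continuous paths on $\mathcal F$. In the next proof, all entropy numbers are taken in $L^1(P)$ and are not enlarged.

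**Proof of Theorem 2.4.** (a) By monotone convergence, we may take $\mathcal F$ finite. Theorem 2.1 gives $b_k^+\le CG^22^{-k}$. The maxima of the cells of an optimal partition form a set $\mathcal H\subset\mathcal F$, and

$$Z_n\le\max_{h\in\mathcal H}S_n(h)+nb_k^+.$$

If $\sqrt nG\le1$, the choice $k=0$ gives $\mathbb E[Z_n]\le CnG^2\le C\sqrt nG$. Otherwise, choose $k$ with $\sqrt nG\le2^k<2\sqrt nG$ and apply (3.8).

(b) A Donsker class is always pregaussian. Conversely, suppose that $\mathcal F$ is pregaussian. The Brownian bridge is $W(f)-W(1)Pf$, so $W$ is bounded and uniformly continuous on $\mathcal F$ for the $L^1$ distance. In particular $\mathcal F$ is totally bounded, and

$$\omega(\delta):=\mathbb E\sup_{P|f-g|\le\delta}W(f-g)\longrightarrow0\quad\text{as }\delta\to0.$$

Also $2^ke_k\to0$, so $2^kb_k\to0$ by Theorem 2.1(b).

Fix $\gamma>0$. For large $n$, choose $k$ with $\gamma\sqrt n\le2^k<2\gamma\sqrt n$. There is a partition into at most $N_k$ cells $A$ such that the indicators $D_A=\sup A-\inf A$ satisfy $PD_A\le\beta_n$, where $\beta_n=o(n^{-1/2})$. Pick $f_A\in A$. For $f\in A$,

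$$|S_n(f-f_A)|\le S_n(D_A)+2n\beta_n.$$

By (3.8), $\mathbb E\max_AS_n(D_A)\le C(\sqrt{n\beta_n2^k}+2^k)$. Apply (3.8) also to the differences $f_A-f_{A'}$ of $L^1$ norm at most $2\delta$, of which there are at most $N_{k+1}$. We obtain

$$\limsup_n\,n^{-1/2}\,\mathbb E\sup_{P|f-g|\le\delta}|S_n(f-g)|\le C\big(\omega(2\delta)+\gamma\big).$$

Letting $\gamma$ and then $\delta$ tend to $0$ gives asymptotic equicontinuity. Hence $\mathcal F$ is Donsker [18, Section 1.5].

(c) Theorem 2.1 gives $b_k^+=O(2^{-k/\beta})$. Use the corresponding partitions in (3.7), with $k_0=0$. The links are indicators of mean $O(2^{-k/\beta})$. By (3.4) and $\psi(u)\le u^2/2$, the variable $S_n(-\Delta_k)$ has the upper Laplace transform bound of a centered Gaussian with variance $nP\Delta_k$. Thus

$$\mathbb E[Z_n]=O\Big(\sqrt n\sum_{k<K}2^{k(1-1/\beta)/2}+n2^{-K/\beta}\Big).$$

Taking $2^K\asymp n^{\beta/(\beta+1)}$ proves the upper bound.

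The lower bound is a Fano-type argument and does not use closure under union. Put $\varepsilon=n^{-1/(\beta+1)}$. Take a maximal $\varepsilon$-separated subset of $\mathcal F$, and keep at least half of it so that all means differ by at most $1/2$. We obtain $m$ functions with $\log m\ge c\,n\varepsilon$ for large $n$, where $c>0$ does not depend on $n$. Any two of them satisfy $\operatorname{Var}_P(f-g)\ge P|f-g|/2\ge\varepsilon/2$.

Write $\bar f=f-Pf$, let $\pi_0$ be uniform on these functions, and define

$$\xi_i(f)=\bar f(X_i)-\sum_g\pi_{i-1}(g)\bar g(X_i),\qquad\pi_i(f)=\pi_{i-1}(f)\big(1+\xi_i(f)/2\big).$$

Then $(\pi_i)$ is a martingale of probability vectors. Put $v_i=\mathbb E\sum_f\pi_{i-1}(f)\xi_i(f)^2$ and $v=\sum_{i\le n}v_i$. Orthogonality of martingale increments gives

$$\mathbb E[Z_n]\ge\mathbb E\sum_f\pi_n(f)S_n(f)=v/2.$$

The separation gives $v_i\ge(\varepsilon/4)\,\mathbb E[1-\max_f\pi_{i-1}(f)]$. Bounding each entropy increment by the $\chi^2$ divergence gives $\mathbb E[H(\pi_i|\pi_0)]\le v/4$ for $i\le n$. Finally, Fano's inequality reads $H(\pi|\pi_0)\ge\max_f\pi(f)\log m-\log2$.

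So if $v\le\log m$ and $m\ge16$, then $\mathbb E\max_f\pi_i(f)\le1/2$ for all $i\le n$, whence $v\ge n\varepsilon/8$. For large $n$, we conclude that $\mathbb E[Z_n]\ge\frac12\min(\log m,\,n\varepsilon/8)$. $\square$

### The two examples

**Proof of Proposition 2.5.** (a) There is an integer $D$ such that, for every $m\ge2$, some $D$-regular multigraph on $m^2$ vertices has all its nontrivial eigenvalues at most $D/\sqrt2$ in absolute value. One may take a fixed power of the Margulis graphs [10, Section 8]. Choose such a graph with vertex set $V$ and $4(2D)^T\le|V|\le16(2D)^T$.

Suppose that $B\subset V$ has density $u$ and that its set of neighbors $\mathcal N(B)$ has density $u'$. The Cauchy–Schwarz inequality gives $u^2\le u'(u^2+u(1-u)/2)$. Hence the odds $u'/(1-u')$ are at least twice the odds $u/(1-u)$.

Let $P$ be uniform on $\{1,\dots,T\}\times V$. The sets whose sections satisfy $\mathcal N(B_j)\subset B_{j+1}$ for all $j<T$ form a lattice. For such a set, let $j_0$ be the last level with density at most $1/2$, or $0$ if there is none. Since the odds at least double at each level, the set is within $4/T$ of $\{j>j_0\}\times V$. There are $T+1\le N_k$ such centers, so $e_k\le4/T$. Also $e_l=0$ once $2^l\ge T|V|$, which gives $R_k\le C$.

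Any $n=2^T$ points lie in a set of the lattice with at most $nD^T$ points on each level. This set has measure at most $1/4$. If $b_{k+4}^+<1/4$, then every $n$-tuple lies in one of at most $N_{k+4}$ sets of measure at most $1/2$. This forces $N_{k+4}2^{-n}\ge1$, which is false since $k+4<T$.

(b) Consider the vertices $v$ of the binary tree with depth $|v|\in\{1,\dots,T\}$. Let $n=2^{T+1}$. Give each vertex the mass $1/(nT)$, and put the remaining mass on an extra point. For each set $S$ of vertices closed under taking descendants, let $f_S(v)=2^{-|v|}\mathbf 1_S(v)$, with value $0$ at the extra point. These functions form a lattice.

Let $S$ consist of the sampled vertices and their descendants. Then $\mathbb E\sum_if_S(X_i)=1$ and $\mathbb P(v\in S)\le|v|/T$. Hence $n\,\mathbb E[Pf_S]\le(T+1)/(2T)\le3/4$, and $\mathbb E[Z_n]\ge1/4$.

On the Gaussian side, there are independent standard normal variables $g_w$ such that

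$$\sqrt n\,W(f_S)=T^{-1/2}\sum_{v\text{ minimal in }S}2^{-|v|}G_v,\qquad G_v:=\sum_{w\succeq v}2^{|v|-|w|}g_w,$$

where $w$ runs over $v$ and its descendants. Each $G_v$ has variance at most $2$. A branch $(v_1,\dots,v_T)$ contains at most one minimal vertex of $S$. So the sum over $v$ is at most the average over all branches of $\max(0,G_{v_1},\dots,G_{v_T})$. This average does not depend on $S$, and its expectation is at most $2\sqrt{\log(T+1)}$. $\square$
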